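# The price of unknown constants in the inertial regularized algorithm for equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hieu's inertial regularized algorithm solves strongly pseudomonotone, Lipschitz-type equilibrium problems with parameters fixed in advance. It needs neither the modulus $\gamma$ nor the Lipschitz-type constant $L$. We determine what this costs. Put $\kappa=L/\gamma$. Over all positive stepsizes and all nonnegative inertial parameters, the optimal exponent of $\kappa$ in the worst-case iteration count is $2$ if $L$ is known and $4$ if only $\gamma$ is known. If neither is known, it is $8$ among bounds that are subpolynomial in $L\ge1$. If the accuracy must also persist at all later iterates, a bound $L^\alpha\kappa^\beta$ is attainable, up to logarithms, exactly when $\alpha>1$, $\beta\ge2$ and $1/\alpha+1/\beta\le1$. The extragradient method, whose exponent is $1$ when it is tuned, also has optimal exponent $4$ when only $\gamma$ is known.

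## 1 Introduction

Proximal methods for equilibrium problems [4, 12] usually require a stepsize bound that involves the constants of the bifunction. For strongly pseudomonotone problems, vanishing and non-summable stepsizes remove this requirement. This was shown for the projection method in [8] and for the extragradient method in [6]. Hieu [7] then proposed the inertial regularized algorithm (IRA), which uses one proximal step and an extrapolation of the type introduced in [1]. He proved strong convergence for all such stepsizes.

The proof in [7] begins at an index from which the stepsizes are small enough. It does not measure what happens before that index. We ask how many iterations are lost by not knowing the constants, and whether better stepsizes or inertia can recover them.

It is known that untuned polynomial stepsizes can make the error of a gradient method exponentially large before it decreases [3, 14]. The lower bound in [14] concerns specific stepsize rules. Lower bounds for arbitrary predetermined schedules have recently been obtained in convex minimization [9, 10, 13], with the smoothness constant available to the schedule. Closest to our question is the work of Arjevani and Shamir [2], who used residual polynomials to measure the cost of not knowing the strong convexity modulus when $L$ is known. Constant momentum in linear games is analysed by polynomials in [15]. We know of no matching bounds over all schedules when $L$ is unknown.

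We obtain the following optimal exponents of $\kappa=L/\gamma$ for IRA.

| Prior information | Exponent | Optimal stepsizes |
|---|---|---|
| $L$ | $2$ | $(n+1)^{-1/2}/L$ |
| $\gamma$ | $4$ | $(n+1)^{-1/2}/\gamma$ |
| only $L\ge1$ (factors $L^{o(1)}$ allowed) | $8$ | increasing sweeps |

The upper bounds hold for all inertial parameters admitted in [7]. The lower bounds hold for every nonnegative inertial sequence, even an unbounded one, and they use only linear problems in the plane.

The mechanism is as follows. Steps that are too long increase the logarithm of the error, and each unit of increase takes about $\kappa^2$ short steps to undo. Those short steps are in turn too long for a problem with larger $L$. On a logarithmic scale this resembles online bidding, whose optimal competitive ratio is $4$ [5], and our sweeps borrow its doubling strategy. To handle inertia, we prove that all zeros of the residual polynomials of IRA lie in the sector $|\arg z|\le\pi/6$.

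Sect. 2 defines the complexity measures, and Sect. 3 derives an error estimate valid from the first iteration. Upper bounds are proved in Sect. 4 and lower bounds in Sect. 5. Sect. 6 treats the extragradient method.

## 2 Preliminaries

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f:H\times H\to\mathbb R$. Problem (EP) asks for $x^*\in C$ with $f(x^*,y)\ge0$ for all $y\in C$. For $0<\gamma\le L$, let $\mathcal P(\gamma,L)$ be the class of solvable problems satisfying the hypotheses of [7]:

- **(A1)** $f(x,x)=0$ on $C$.
- **(A2)** For $x,y\in C$, $f(x,y)\ge0$ implies $f(y,x)\le-\gamma\|x-y\|^2$.
- **(A3)** $f(x,y)+f(y,z)\ge f(x,z)-L\|x-y\|\|y-z\|$ on $H$.
- **(A4)** Each $f(x,\cdot)$ is convex and lower semicontinuous, and each $f(\cdot,y)$ is hemicontinuous on $C$.

The solution $x^*$ is unique by (A2). The class contains $f(x,y)=\langle Ax,y-x\rangle$ whenever $A$ is $\gamma$-strongly monotone and $L$-Lipschitz.

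Write $\operatorname{prox}_{\lambda g}(w)$ for the minimizer of $\lambda g+\frac12\|\cdot-w\|^2$ over $C$. The following inequality is its optimality condition.

**Lemma 1.** *Let $g$ be convex and lower semicontinuous, and let $x_+=\operatorname{prox}_{\lambda g}(w)$. For $y\in C$,*
$$2\lambda\big(g(y)-g(x_+)\big)\ge2\langle w-x_+,y-x_+\rangle=\|x_+-y\|^2+\|x_+-w\|^2-\|w-y\|^2 .$$

Fix a method with predetermined parameters and $\varepsilon\in(0,1)$. Call an index $n\ge1$ *successful* if
$$\|x_{n+1}-x^*\|\le\varepsilon\|x_1-x^*\|.$$
Taking suprema over $\mathcal P(\gamma,L)$ and over starting points, we define two quantities.

- The **hitting time** $N(\gamma,L,\varepsilon)$ is the worst-case first successful index.
- The **settling time** $S(\gamma,L,\varepsilon)$ is the worst-case first index from which all indices are successful.

Clearly $N\le S$. The hitting time corresponds to a run with a stopping test, as in the experiments of [7]. We omit $\varepsilon$ when it equals $1/2$.

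For $a\ge0$, we measure growth along the curve $L=\kappa^a$:
$$e_N(a)=\limsup_{\kappa\to\infty}\frac{\log N(\kappa^{a-1},\kappa^a)}{\log\kappa},\qquad e_S(a)=\limsup_{\kappa\to\infty}\frac{\log S(\kappa^{a-1},\kappa^a)}{\log\kappa}.$$
A known constant can be normalized to $1$ by rescaling $f$. Thus $a=0$ describes known $L$, and $a=1$ describes known $\gamma$. Finally, put
$$\omega(a)=\begin{cases}2+2a,&0\le a\le1,\\ (1+\sqrt a)^2,&a\ge1.\end{cases}$$

## 3 Inertial regularized algorithm

**Algorithm 1 (IRA, [7]).** Fix a *schedule*, that is, sequences $\lambda_n>0$ and $\theta_n\ge0$. Take $x_0=x_1\in C$, and for $n\ge1$ compute
$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=\operatorname{prox}_{\lambda_nf(w_n,\cdot)}(w_n).$$

The convergence theorem of [7] assumes:

- **(H1)** $\lambda_n\to0$.
- **(H2)** $\sum_n\lambda_n=\infty$.
- **(H3)** $\{\theta_n\}$ is nondecreasing and $\theta_n\le\theta_*<1/3$.

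We first bound the effect of a step of any length.

**Lemma 2.** *For $u,w\in H$ and $\lambda>0$, the point $x_+=\operatorname{prox}_{\lambda f(u,\cdot)}(w)$ satisfies*
$$\|x_+-x^*\|\le\|w-x^*\|+\lambda L\|u-x^*\|.$$

*Proof.* For $t\in(0,1]$ let $y_t=x^*+t(x_+-x^*)\in C$. By (A2), $f(y_t,x^*)\le0$. Convexity and (A3) give
$$t\big(f(u,x^*)-f(u,x_+)\big)\le f(u,x^*)-f(u,y_t)\le Lt\|u-y_t\|\|x_+-x^*\|.$$
Divide by $t$, let $t\to0$, and apply Lemma 1 with $y=x^*$. This yields
$$\|x_+-x^*\|^2\le\langle w-x^*,x_+-x^*\rangle+\lambda L\|u-x^*\|\|x_+-x^*\|.\qquad\square$$

The next estimate uses a variant of the energy in [1, 7].

**Lemma 3.** *Assume (H3), and put $\eta=\frac13-\theta_*$ and $\lambda_*=\eta\gamma/L^2$. For every $n\ge1$,*
$$\|x_{n+1}-x^*\|\le\sqrt3\,\exp(U_n-V_n)\,\|x_1-x^*\|,$$
*where*
$$U_n=\sum_{k\le n,\ \lambda_k>\lambda_*}\log\Big(1+\frac{2L^2\lambda_k^2}{\eta}\Big),\qquad V_n=\frac\gamma4\sum_{k\le n,\ \lambda_k\le\lambda_*}\lambda_k .$$

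*Proof.* Put $d_n=\|x_n-x^*\|$, $\delta_n=\|x_n-x_{n-1}\|$, $t=\lambda_nL$, and
$$\varphi_n=d_n^2-\theta_nd_{n-1}^2+2\theta_*\delta_n^2.$$
Since $d_{n-1}^2\le2d_n^2+2\delta_n^2$, we have $d_n^2/3\le\varphi_n\le d_n^2+\delta_n^2$. In particular $\varphi_1\le d_1^2$.

By (A2) and (A3),
$$f(w_n,x^*)-f(w_n,x_{n+1})\le-\gamma d_{n+1}^2+L\|x_{n+1}-w_n\|d_{n+1}.$$
Lemma 1 and Young's inequality therefore give
$$(1+2\gamma\lambda_n-t^2/\eta)\,d_{n+1}^2\le\|w_n-x^*\|^2-(1-\eta)\|x_{n+1}-w_n\|^2.$$
We insert the relations
$$\|w_n-x^*\|^2=(1+\theta_n)d_n^2-\theta_nd_{n-1}^2+\theta_n(1+\theta_n)\delta_n^2,\tag{1}$$
$$\|x_{n+1}-w_n\|^2\ge(1-\theta_n)\delta_{n+1}^2-\theta_n(1-\theta_n)\delta_n^2 .$$
Because $\theta_{n+1}\ge\theta_n$ and $(1-\eta)(1-\theta_n)\ge\frac23=2\theta_*+2\eta$, we obtain
$$\varphi_{n+1}+(2\gamma\lambda_n-t^2/\eta)\,d_{n+1}^2+2\eta\delta_{n+1}^2\le\varphi_n.\tag{2}$$

If $\lambda_n\le\lambda_*$, then $t^2/\eta\le\gamma\lambda_n\le\eta$. Hence (2) gives $(1+\gamma\lambda_n)\varphi_{n+1}\le\varphi_n$, and so $\varphi_{n+1}\le\exp(-\gamma\lambda_n/2)\varphi_n$.

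For arbitrary $\lambda_n$, (1) gives $\|w_n-x^*\|^2\le\varphi_n+d_n^2/3\le2\varphi_n$. Lemma 2 and (2) then imply
$$\varphi_{n+1}\le\big(1+2t^2(1+t)^2/\eta\big)\varphi_n\le(1+2t^2/\eta)^2\varphi_n.$$
Multiplying these estimates and taking square roots proves the lemma. $\square$

## 4 Stepsize rules without prior constants

In this section (H3) holds and $L\ge1$. The letter $K$ denotes constants that depend only on $\theta_*$ and, where it occurs, on $p$.

**Theorem 1.** *Let $\lambda_n=(n+1)^{-p}$ with $1/2\le p<1$. Then*
$$S(\gamma,L,\varepsilon)\le K\,L^{1/p}\big(\kappa\log(2\kappa/\varepsilon)\big)^{1/(1-p)}.$$
*In particular, $p=\max\{\frac12,\frac{\sqrt a}{1+\sqrt a}\}$ gives $e_S(a)\le\omega(a)$.*

*Proof.* We have $\lambda_k>\lambda_*$ exactly when $k+1<n_*:=(L\kappa/\eta)^{1/p}$. Comparison with an integral gives
$$U_n\le L^{1/p}\int_0^{(\kappa/\eta)^{1/p}}\log(1+2u^{-2p}/\eta)\,du\le KL^{1/p}\log(2\kappa).$$
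Since $1/p\le2$, we also have
$$\gamma\sum_{\lambda_k>\lambda_*}\lambda_k\le\frac{\gamma n_*^{1-p}}{1-p}=\frac{\eta\,n_*}{(1-p)\kappa^2}\le KL^{1/p}.$$
Moreover $\sum_{k\le n}\lambda_k\ge n^{1-p}/2$. Consequently
$$U_n-V_n\le KL^{1/p}\log(2\kappa)-\gamma n^{1-p}/8.$$
The bound on $S$ follows from Lemma 3 and the identity $(L^{1/p}/\gamma)^{1/(1-p)}=L^{1/p}\kappa^{1/(1-p)}$. Finally, the stated $p$ gives $a/p+1/(1-p)=\omega(a)$. $\square$

The polynomial dependence on $L$ can be removed from the hitting time. The idea is to try short steps before long ones.

**Sweeping stepsizes.** Put $m_j=2^{2^j}$. For $j=1,2,\dots$, sweep $j$ runs through $l=4^j,4^j-1,\dots,j$ and takes $m_j$ steps of size $2^{-l}$ for each $l$.

These stepsizes satisfy (H1) and (H2), and they do not depend on $\gamma$, $L$ or $\varepsilon$.

**Theorem 2.** *For the sweeping stepsizes,*
$$N(\gamma,L,\varepsilon)\le32R^4\log_2^2R,\qquad R=K\kappa^2\log^5(2\kappa)+\log(2/\varepsilon)+2^{\sqrt{\log_2L}}.$$
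*In particular, $e_N(a)\le8$ for every $a\ge0$.*

*Proof.* The first $j$ sweeps contain at most $2\cdot4^jm_j$ steps. Choose the least $j\ge2$ for which $\mu:=m_{j-1}\ge R$. Then $m_j=\mu^2\le R^4$ and $2^j=2\log_2\mu$. If $K$ is large enough, $\mu\ge R$ implies
$$\mu\ge256\,\eta^{-1}\kappa^2\log_2^5\mu=8\cdot32^j\kappa^2/\eta.\tag{3}$$
It follows that
$$\log_2(1/\lambda_*)=\log_2L+\log_2(\kappa/\eta)\le\log_2^2\mu+\log_2\mu\le4^j.\tag{4}$$

Let $l$ be the least integer with $l\ge j$ and $2^{-l}\le\lambda_*$. By (4), $l\le4^j$. Also $2^{-l}\ge2^{-j}\lambda_*$. Let $n$ be the last index of block $l$ in sweep $j$.

Up to index $n$, all steps of sweep $j$ are at most $\lambda_*$, so only earlier sweeps contribute to $U_n$. By (4), each of their steps contributes at most
$$\log(1+2L^2/\eta)\le2\log(L/\eta)\le2\cdot4^j.$$
Hence $U_n\le16^j\mu$. On the other hand, block $l$ and (3) give
$$V_n\ge\frac\gamma4\,\mu^2\,2^{-j}\lambda_*=\frac{\eta\mu^2}{2^{j+2}\kappa^2}\ge2\cdot16^j\mu.$$
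Thus $V_n-U_n\ge\mu\ge\log(2/\varepsilon)$, and $n$ is successful by Lemma 3. Finally, $n\le2m_j\log_2^2m_j\le32R^4\log_2^2R$. $\square$

**Remark 1.** A residual test detects this success before later steps can spoil it. Indeed, Lemma 2 gives $\|x-\operatorname{prox}_{\lambda f(x,\cdot)}(x)\|\le(2+\lambda L)\|x-x^*\|$, and $R$ depends only logarithmically on $\varepsilon$.

## 5 Lower bounds for arbitrary schedules

We now drop (H1)–(H3). Identify $H=C=\mathbb R^2$ with $\mathbb C$, and take
$$f(x,y)=\langle zx,y-x\rangle,\qquad \operatorname{Re}z=\gamma,\quad|z|=L.$$
This problem belongs to $\mathcal P(\gamma,L)$ and has solution $0$. Starting from $x_0=x_1=1$, Algorithm 1 gives $x_{n+1}=P_n(z)$, where $P_{-1}=P_0=1$ and
$$P_n(z)=(1-\lambda_nz)\big[(1+\theta_n)P_{n-1}(z)-\theta_nP_{n-2}(z)\big].\tag{5}$$
Each $P_n$ has real coefficients, has degree at most $n$, and satisfies $P_n(0)=1$.

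**Lemma 4.** *For every schedule:*

*(i) all zeros of $P_n$ lie in the closed sector $\Sigma=\{z:|\arg z|\le\pi/6\}$;*

*(ii) for every real $M$, the sequence $|P_n(iM)|$ is nondecreasing in $n$.*

*Proof.* (i) Fix $z\notin\Sigma$ and run the recurrence. Put $v_n=x_n-x_{n-1}$, $y_n=\theta_nv_n$ and $\sigma_n=v_n\overline{x_n}$. We have
$$w_n=x_n+y_n,\qquad v_{n+1}=y_n-\lambda_nzw_n,\qquad x_{n+1}=w_n+v_{n+1}-y_n.$$
Therefore
$$\sigma_{n+1}=\theta_n\sigma_n+\big[\,|y_n|^2+|v_{n+1}|^2-v_{n+1}\overline{y_n}\,\big]-\lambda_nz|w_n|^2.\tag{6}$$
The bracket lies in the disc with centre $c=|y_n|^2+|v_{n+1}|^2$ and radius $c/2$. This disc is contained in $\Sigma$.

Since $\Sigma$ is a closed convex cone, there is a real-linear functional $\Lambda$ with $\Lambda\ge0$ on $\Sigma$ and $\Lambda(z)<0$. As $1$ is interior to $\Sigma$, we have $\Lambda(1)>0$. Starting from $\sigma_1=0$, (6) shows that $\Lambda(\sigma_n)\ge0$ for all $n$.

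If $x_n\ne0$, then
$$\Lambda(w_n\overline{x_n})=\Lambda(1)|x_n|^2+\theta_n\Lambda(\sigma_n)>0.$$
Hence $w_n\ne0$, and $x_{n+1}=(1-\lambda_nz)w_n\ne0$. By induction, no iterate vanishes.

(ii) If $|P_{n-1}(iM)|\ge|P_{n-2}(iM)|$, the bracket in (5) has modulus at least $|P_{n-1}(iM)|$. Since $|1-i\lambda_nM|\ge1$, induction applies. $\square$

For fixed $n$, write $P_n(z)=\prod_k(1-h_kz)$ with at most $n$ factors. By Lemma 4, $\operatorname{Re}h_k^2\ge|h_k|^2/2$. Since the coefficients are real,
$$|P_n(z)|^2=P_n(z)P_n(\bar z)=\prod_k\big|1-2h_k\operatorname{Re}z+h_k^2|z|^2\big|.\tag{7}$$
For $M\ge0$ define
$$G_n(M)=1+2\log|P_n(iM)|=1+\sum_k\log|1+h_k^2M^2|.$$
Then $G_n(M)\ge1$, and $G_n(M)$ is nondecreasing in both $n$ and $M$.

The next lemma shows that success at one scale forces greater growth at a larger scale.

**Lemma 5.** *Let $\kappa\ge8$, $\operatorname{Re}z=\gamma$, $|z|=L$ and $|P_n(z)|\le1/2$. There are a number $B\ge\kappa/8$ and an integer $m\le n$ such that*
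$$m\ge\frac{\kappa B\,G_n(L)}{16(1+\log n)},\qquad G_n(BL)\ge\frac m3 .$$

*Proof.* Put $t_k=L|h_k|$. Taking real parts shows that the $k$th factor in (7) is at least $1-2t_k/\kappa+t_k^2/2$.

If $t_k\ge8/\kappa$, this is at least $1+t_k^2/4$. If $t_k<8/\kappa$, it is at least
$$(1+t_k^2/4)(1-2t_k/\kappa)\ge(1+t_k^2/4)\exp(-4t_k/\kappa).$$
Also $(1+t_k^2/4)^4\ge|1+h_k^2L^2|$. Taking logarithms in (7), we find that $|P_n(z)|\le\varepsilon$ implies
$$\sum_{t_k<8/\kappa}t_k\ge\frac\kappa{16}\big(G_n(L)-1+8\log(1/\varepsilon)\big).\tag{8}$$
For $\varepsilon=1/2$, the right side is at least $\kappa G_n(L)/16$.

Order the terms on the left as $t_{(1)}\ge t_{(2)}\ge\cdots$. Choose $m$ to maximize $mt_{(m)}$, and put $B=1/t_{(m)}>\kappa/8$. The sum is at most $(m/B)(1+\log n)$, which proves the first inequality.

At least $m$ indices satisfy $|h_k|BL\ge1$. Each contributes at least $\log(3/2)>1/3$ to $G_n(BL)$. $\square$

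**Theorem 3.** *Every schedule with $\lambda_n>0$ and $\theta_n\ge0$ satisfies*
$$e_S(a)\ge\omega(a)\quad(a\ge0),\qquad e_N(a)\ge\begin{cases}2+2a,&0\le a\le1,\\[2pt] \dfrac{8a}{a+1},&a\ge1.\end{cases}$$

*Proof.* We may assume that the exponent under consideration is finite. Let $\beta$ be any larger number. Choose $z_\kappa$ with real part $\kappa^{a-1}$ and modulus $\kappa^a$. For all large $\kappa$ there is an integer $\tau(\kappa)\le\kappa^\beta$ with
$$|P_{\tau(\kappa)}(z_\kappa)|\le1/2.$$
For the settling time we take $\tau(\kappa)=\lfloor\kappa^\beta\rfloor$, which is nondecreasing. Lemma 5 immediately gives $\beta\ge2$, which settles $a=0$.

Let $a>0$, and define
$$n(\kappa)=\min_{\kappa'\ge\kappa}\tau(\kappa'),\qquad\Delta(\kappa)=G_{n(\kappa)}(\kappa^a),\qquad X=\limsup_{\kappa\to\infty}\frac{\log\Delta(\kappa)}{\log\kappa}.$$
The function $n(\kappa)$ is nondecreasing. Choose $\kappa'\ge\kappa$ attaining the minimum, with $\kappa'=\kappa$ for the settling time. Apply Lemma 5 at $z_{\kappa'}$. By monotonicity of $G$, it gives $B\ge\kappa'/8\ge1$ and $m$ with
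$$\kappa^\beta\ge m\ge\frac{\kappa'B\,\Delta(\kappa)}{16(1+\beta\log\kappa)},\qquad\Delta(\kappa'B^{1/a})\ge\frac m3.\tag{9}$$

The first part of (9) shows that $X\le\beta$. It also shows that $\log\kappa'/\log\kappa$ and $\log B/\log\kappa$ are bounded. Let $\kappa\to\infty$ along a sequence that realizes $X$ and on which these two ratios converge, to $r$ and $b$ respectively. Then $b\ge r\ge1$, and (9) yields
$$X+r+b\le\beta,\qquad X+r+b\le X(r+b/a).\tag{10}$$

*Settling time, or hitting time with $a\le1$.* Put $y=r+b-1\ge1$. Since $r=1$ or $a\le1$, we have $r+b/a\le1+y/a$. The second inequality in (10) then gives $X\ge a+a/y$. Therefore
$$\beta\ge1+a+\min_{y\ge1}(y+a/y)=\omega(a).$$

*Hitting time with $a\ge1$.* Put $u=r+b$. Since $b\ge r$, we have $r+b/a\le\frac{a+1}{2a}u$. Thus
$$X+u\le\frac{a+1}{2a}Xu\le\frac{a+1}{8a}(X+u)^2,$$
and $\beta\ge X+u\ge8a/(a+1)$.

Letting $\beta$ decrease to the exponent completes the proof. $\square$

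Theorems 1–3 give the table in Sect. 1.

**Corollary 1.** *With minima taken over all schedules,*
$$\min e_N(0)=2,\qquad\min e_N(1)=4,\qquad\min\,\sup_{a\ge0}e_N(a)=8.$$
*More generally, $\min e_S(a)=\omega(a)$ for all $a\ge0$, and $\min e_N(a)=\omega(a)$ for $0\le a\le1$. All these minima are attained under (H1)–(H3), and in particular with $\theta_n=0$.*

For the settling time, the power stepsizes account for every attainable polynomial bound.

**Corollary 2.** *If a schedule satisfies $S(\gamma,L)=O(L^\alpha\kappa^\beta)$ uniformly in $L,\kappa\ge1$, then*
$$\alpha>1,\qquad\beta\ge2,\qquad\frac1\alpha+\frac1\beta\le1.$$
*Conversely, for each such pair, $\lambda_n=(n+1)^{-(1-1/\beta)}$ and (H3) give $S(\gamma,L)=O(L^\alpha\kappa^\beta\log^\beta(4\kappa))$.*

*Proof.* By Theorem 3, $\alpha a+\beta\ge\omega(a)$ for all $a\ge0$. Taking $a=0$ gives $\beta\ge2$, and letting $a\to\infty$ gives $\alpha>1$. If $\alpha\ge2$, the remaining inequality is immediate. Otherwise, $a=(\alpha-1)^{-2}$ gives $\beta\ge\alpha/(\alpha-1)$. The converse is Theorem 1. $\square$

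**Remark 2.** The last remark of [7] suggests optimizing the rate over the inertial parameter. Even with both constants known, this can gain only a constant factor in the worst case.

To see this, let $\kappa\ge8$. For the terms in (8), $\log|1+h_k^2L^2|\ge t_k^2/3$. Combining (8) with the arithmetic–geometric mean inequality and $(\sum t_k)^2\le n\sum t_k^2$ gives
$$N(\gamma,L,\varepsilon)\ge\tfrac1{24}\kappa^2\log(1/\varepsilon)$$
for every schedule. By Lemma 3, the constant stepsize $\lambda_*$ attains this order for $\varepsilon\le1/2$.

**Remark 3.** Suppose that $\theta_n=0$ and $\{\lambda_n\}$ is nonincreasing. Once $|P_n(z)|$ falls below $1$, it keeps decreasing. The settling-time argument then gives $e_N(a)\ge\omega(a)$, which exceeds $8$ for $a>9-4\sqrt2$. So, without inertia, Theorem 2 requires stepsizes that sometimes increase.

**Remark 4.** The experiments in [7] favour $\lambda_n=(n+1)^{-0.1}$. The induction in Lemma 4(ii) shows that $|P_n(z)|\ge1$ as long as all stepsizes used are at least $2\gamma/L^2$. This rule therefore has $e_N(1)\ge20$, whatever the inertia, compared with $4$ for $p=1/2$.

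## 6 Comparison with the extragradient method

The extragradient method (EGM) of [6, 12] is
$$y_n=\operatorname{prox}_{\lambda_nf(x_n,\cdot)}(x_n),\qquad x_{n+1}=\operatorname{prox}_{\lambda_nf(y_n,\cdot)}(x_n).$$
Apply Lemma 1 to both steps, with test points $x_{n+1}$ and $x^*$ respectively. Using (A2) and (A3), we get the standard estimate, for $\lambda_nL\le1/2$,
$$\begin{aligned}\|x_{n+1}-x^*\|^2&\le\|x_n-x^*\|^2-\tfrac12\|x_n-y_n\|^2-2\gamma\lambda_n\|y_n-x^*\|^2\\&\le(1-\gamma\lambda_n/2)\|x_n-x^*\|^2.\end{aligned}\tag{11}$$
Thus tuned EGM needs $O(\kappa\log(1/\varepsilon))$ iterations. This advantage over IRA disappears when $L$ is unknown.

**Theorem 4.** *For every sequence of positive stepsizes, EGM has $e_N(1)\ge4$. For $\lambda_n=(n+1)^{-1/2}$, it has $e_N(1)=e_S(1)=4$.*

*Proof.* Throughout, $\gamma=1$. By Lemma 2, one iteration multiplies the error by at most $(1+\lambda_nL)^2$. For $\lambda_n=(n+1)^{-1/2}$, use this bound while $n+1<4L^2$, and use (11) afterwards. This gives
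$$\|x_{n+1}-x^*\|\le\exp(9L^2-\sqrt n/8)\|x_1-x^*\|,$$
so $e_S(1)\le4$.

For the lower bound, we couple a rapidly rotating variable to a slowly decaying one that records its growth.

*Step 1: a problem in three dimensions.* For $M\ge0$, put $z=2+iM$ and define, on $\mathbb C\times\mathbb R$,
$$A_M(\xi,s)=\big(z\xi,\ 2s-2\cdot\mathbf 1_{\{M\ge4\}}|\xi|\big).$$
This operator is $1$-strongly monotone and $(M+4)$-Lipschitz, and it vanishes at the origin. Run EGM without constraints from $(\xi_1,s_1)=(1,0)$, and write $\rho_n(M)=\|(\xi_{n+1},s_{n+1})\|$. Set
$$q(t)=1-t+t^2,\qquad Q_n(z)=\prod_{k\le n}q(\lambda_kz),\qquad T_n=\sum_{k\le n}\min\{\lambda_k,1\}.$$
Then $\xi_{n+1}=Q_n(z)$.

For $M\ge4$ we have $|1-\lambda_kz|\ge4\lambda_k$, and hence
$$\begin{aligned}s_{k+1}&=q(2\lambda_k)s_k+2\lambda_k\big(|1-\lambda_kz|-2\lambda_k\big)|\xi_k|\\&\ge q(2\lambda_k)s_k+|\xi_{k+1}-\xi_k|/|z|.\end{aligned}$$
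Since $q(2\lambda)\ge\exp(-2\min\{\lambda,1\})$, it follows that
$$\rho_n(M)\ge\frac{\exp(-2T_n)}{|z|}\sum_{k\le n}|\xi_{k+1}-\xi_k|\qquad(M\ge4).\tag{12}$$
In particular, for $k\le n$ and $M\ge4$,
$$\log|Q_k(z)|\le2T_n+\log|z|+\rho_n(M).\tag{13}$$
For $k=n$, this inequality is also trivially true when $M<4$.

*Step 2: all frequencies at once.* Let $\nu$ be the probability measure on $[0,\infty)$ given by
$$d\nu=\frac{120\,dM}{\pi(3600+M^2)}.$$
Acting pointwise on $L^2([0,L],\nu;\mathbb C\times\mathbb R)$, the operators $A_M$ define a problem in $\mathcal P(1,L+4)$. Start it from the constant function $(1,0)$.

We may assume that $e_N(1)$ is finite; fix $\beta>e_N(1)$. Let $n(L)$ be the least $n\ge1$ with $\int_0^L\rho_n^2\,d\nu\le1$. Then $n(L)$ is nondecreasing, and for large $L$,
$$T(L):=T_{n(L)}\le n(L)\le N(1,L+4)\le L^\beta.$$

Fix a large $L$, and put $n=n(L)$ and $W=\log Q_n(-58)$. By concavity of the logarithm, $W\ge T(L)\log59\ge4T(L)$. The Poisson inequality for the polynomial $Q_n$ in the half-plane $\operatorname{Re}z<2$, together with conjugation symmetry, gives
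$$W\le\int_0^\infty\log|Q_n(2+iM)|\,d\nu(M).\tag{14}$$

Let $L_j=2^jL$, $I_0=[0,L]$ and $I_j=(L_{j-1},L_j]$ for $j\ge1$. Fix $J\ge0$. Below, $K$ denotes constants independent of $L$ and $J$.

On each $I_j$ with $j\le J$, use (13) with the index pair $n\le n(L_j)$. We have $\nu(I_j)\le K/L_j$ for $j\ge1$, and
$$\int_{I_j}\rho_{n(L_j)}\,d\nu\le\nu(I_j)^{1/2}.$$
So the last two terms of (13) contribute at most $K$ in total.

For $M>L_J\ge58$, use $|q(\lambda z)|\le q(-58\lambda)M^2$, which gives $\log|Q_n(z)|\le W+2n\log M$. Hence (14) implies
$$W\le2T(L)+K+K\sum_{j=1}^J\frac{T(L_j)}{L_j}+K\,\frac{W+L^\beta\log L_J}{L_J}.$$
Since $4T(L)\le W$ and $L$ is large, absorbing terms gives
$$T(L)\le K\Big(1+\sum_{j=1}^J\frac{T(L_j)}{L_j}+\frac{L^\beta\log L_J}{L_J}\Big).\tag{15}$$

*Step 3: the exponent.* Put $X=\limsup_{L\to\infty}\log T(L)/\log L$. Then $0\le X\le e_N(1)<\beta$.

Suppose that $X<1$. Letting $J\to\infty$ in (15) shows that $T(L)$ is bounded. The first summand in (12) then gives $\rho_{n(L)}(M)\ge cM$ for $M\ge4$, with $c>0$ independent of $L$. This contradicts the definition of $n(L)$, because $\int_4^\infty M^2\,d\nu=\infty$.

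Therefore $X\ge1$. Take $Y\in(X,\beta)$, and choose $J$ with $L^{\beta/Y}\le L_J<2L^{\beta/Y}$. For large $L$ we have $T(L_j)\le L_j^Y$, so (15) yields
$$T(L)=O\big(L^{\beta(1-1/Y)}\log L\big).$$
Letting $Y\downarrow X$ gives $X\le\beta(1-1/X)$. Thus $X>1$ and
$$\beta\ge\frac{X^2}{X-1}\ge4 .$$
Since $\beta>e_N(1)$ was arbitrary, the proof is complete. $\square$

## 7 Conclusions

With predetermined parameters, the optimal exponent of the condition number for IRA is $2$, $4$ or $8$, according as $L$, only $\gamma$, or neither is known. Nonnegative inertia changes none of these values. When only $\gamma$ is known, the second proximal step of EGM gives no improvement in the exponent either.

The settling-time exponent is determined for every $a\ge0$. For finite $a>1$, we have only bracketed the optimal hitting-time exponent, between $8a/(a+1)$ and $\min\{8,(1+\sqrt a)^2\}$. Our lower bounds use unbounded feasible sets, and they do not cover restarts, negative inertia, or stepsizes that react to the iterates, such as those in [11].
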